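\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact 45- and 112-Operation Bounds for General $3\times3$ and $4\times4$ Matrix Multiplication without Divisions or Additive Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the schoolbook method is optimal for general $3\times3$ and $4\times4$ matrix multiplication among straight-line programs without divisions or additive constants. The minimum numbers of operations are exactly $45$ and $112$. In the same model, the minimum number of additions/subtractions for $n\times n$ matrices is exactly $n^3-n^2$ for every $n\le7$, however many multiplications are allowed. The bounds hold over every field. Programs may use commutativity, mix entries of the two matrices, and form intermediates of any degree; scalings and changes of basis are free. We also obtain exact counts for infinite families of rectangular formats. These results follow from a trade-off between multiplications saved and additions spent, whose proof uses no computer search.
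\end{abstract}

\noindent\textbf{Keywords.} Matrix multiplication; straight-line programs; additive complexity; lower bounds.

\section{Introduction}

Small fast matrix multiplication schemes pay for fewer products with more additions. Strassen's seven products for $2\times2$ matrices \cite{Strassen1969} can be realized with $15$ additions, and no seven-product bilinear scheme uses fewer \cite{Probert1976,Bshouty1995}. For $3\times3$ matrices, where Laderman obtained rank $23$ \cite{Laderman1976}, Sun gave a scheme with $56$ additions and $79$ operations in total \cite{Sun2026}. The addition count has since fallen to $55$ \cite{KI2026,Sidebottom2026}. Tomar, Rousseau and Rudich proved that rank $23$ is optimal over $\F_2$ and $\Z$, and showed by computer search that such schemes need at least $50$ additions \cite{TRR2026}.

These addition counts fix the number of products in advance. Behind them lies a more basic question: what is the cheapest way to multiply two small matrices when every operation is counted? The schoolbook method uses $2n^3-n^2$ operations, of which $n^3-n^2$ are additions. Lower bounds on additions without a fixed number of products go back to Kirkpatrick \cite{Kirkpatrick1972}. To our knowledge, however, neither minimum had been determined for $n=3$ or $n=4$, even for bilinear schemes.

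This paper determines the total minimum for $n\le4$ and the additive minimum for $n\le7$, among all programs without divisions or additive constants. In each case the schoolbook count is the answer. The argument does not need the tensor rank, which is unknown for $n\ge4$. Section~\ref{sec:method} proves a lemma on sparse linear systems, and Section~\ref{sec:bounds} derives the trade-off and the exact counts. Section~\ref{sec:bilinear} treats bilinear schemes of arbitrary format, and Section~\ref{sec:formats} lists the rectangular consequences.

We make no claim about programs that divide or that form expressions such as $1+x$, and the total minimum for $n=5$ remains open. For bilinear rank-$23$ schemes over $\F_2$ or $\Z$ in the standard basis, the bound of \cite{TRR2026} is stronger than ours.

\section{Model and notation}
\label{sec:model}

Fix a field $\F$. The format $\langle m,n,p\rangle$ is the problem of computing $C=AB$, where $A$ is $m\times n$, $B$ is $n\times p$, and their entries are commuting indeterminates.

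A \emph{ring program} is a sequence of nodes. It begins with one input node for each entry of $A$ and $B$. Every later node is an \emph{addition} $z=\alpha x+\beta y$, with $\alpha,\beta\in\F\setminus\{0\}$, or a \emph{multiplication} $z=xy$. Here $x$ and $y$ are earlier nodes, possibly equal. Each $C_{ij}$ must equal, as a polynomial, a scalar $\gamma_{ij}$ times a designated node, at which it is \emph{read}. Each addition and each multiplication costs one. Scalings are free, since they can be absorbed into later coefficients.

This model contains the bilinear model of \cite{Sun2026}. More generally, any program built from the inputs by $+,-,\times$ that is correct on integer matrices is a ring program over $\mathbb Q$. One may also replace the inputs by any basis of the linear forms in $(A,B)$, and the outputs by any basis of the span of the $C_{ij}$, at no cost. The proofs are then unchanged, with the coordinates $Z_{ij}$ in \eqref{eq:adjoint} replaced by those of the dual basis.

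Every node $x$ computes a polynomial with constant term zero. Write $\ell_x(A,B)$ for its linear part. For $Z\in\F^{m\times p}$ put $\langle Z,C\rangle=\sum Z_{ij}C_{ij}$. Going backwards through the program, define linear forms
\begin{equation}
\label{eq:adjoint}
 W_x(Z)=\sum_{C_{ij}\text{ read at }x}\gamma_{ij}Z_{ij}
 +\sum_{x\xrightarrow{\alpha}z}\alpha\,W_z(Z).
\end{equation}
The second sum runs over the uses of $x$, with coefficient $\alpha$, as an operand of an \emph{addition} $z$. Call $x$ \emph{active} if $W_x\ne0$, and \emph{idle} otherwise.

Expanding the additions from last to first gives $\langle Z,C\rangle=\sum_x W_x(Z)\,x$, where $x$ runs over inputs and multiplications. A multiplication has no terms of degree below two. Comparing linear parts therefore shows that \emph{every input is idle}. Comparing quadratic parts, as in \cite{Strassen1973}, gives
\begin{equation}
\label{eq:quad}
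 \langle Z,AB\rangle=\sum_{\text{active multiplications }z=xy}W_z(Z)\,\ell_x(A,B)\,\ell_y(A,B).
\end{equation}
Throughout, $a$ is the number of additions and $r$ is the number of active multiplications. The total cost is at least $a+r$. For $k\ge2$ we put
\[
 \lambda_k=\frac{2}{k-1},\qquad\text{so that}\qquad k\lambda_k=2+\lambda_k .
\]

For a linear space $Y$ of matrices, let $\rho(Y)$ and $\kappa(Y)$ be the dimensions spanned by all rows, and by all columns, of its members. Since $\dim Y\le\rho(Y)\kappa(Y)$,
\begin{equation}
\label{eq:span}
 \max\{\rho(Y),\kappa(Y)\}\ge\dim Y\qquad\text{whenever }\dim Y\le2 .
\end{equation}

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Source & Size & Products & Programs & Minimum cost\\
\midrule
Probert~\cite{Probert1976}, Bshouty~\cite{Bshouty1995} & $2$ & $7$ & bilinear & $15$ additions\\
Sun~\cite{Sun2026} & $3$ & $23$ & bilinear & $\le56$ additions\\
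Karunaratne--Idamekorala~\cite{KI2026} & $3$ & $23$ & bilinear & $\le55$ additions\\
Tomar--Rousseau--Rudich~\cite{TRR2026} & $3$ & $23$ & bilinear, $\F_2$ or $\Z$ & $\ge50$ additions\\
This paper & $3$ & any & ring programs & $45$ operations\\
This paper & $4$ & any & ring programs & $112$ operations\\
This paper & $n\le7$ & any & ring programs & $n^3-n^2$ additions\\
\bottomrule
\end{tabular}
\caption{Bounds for small square formats. The first four rows refer to the standard basis. The last three hold over every field, for programs without divisions or additive constants.}
\end{table}

\section{Proof Method}
\label{sec:method}

A restricted matrix product still needs many multiplications, so the linear stages of a program must encode good codes. This observation is classical in lower bounds for rank \cite{HK1971,BD1978}. Dumas, Lia and Sheekey combined it with the transposition principle to bound additions in finite fields and semifields \cite{DLS2026}. Lower bounds for linear circuits based on code distance appear in the work of Chashkin \cite{Chashkin1994}.

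We use the weights of lines and planes in the code, and we forget the order of the gates. An addition becomes an equation in three variables, so that any node, not only an input, can be eliminated.

A \emph{marked system} consists of finitely many variables, homogeneous linear equations over $\F$ each involving at most three variables, and \emph{marks}, each placed on a variable. Let $L$ be the number of equations involving exactly three variables, $\mu$ the number of marks, and $d$ the dimension of the solution space. For a variable $x$, let $\mu(x)$ be its number of marks and $\deg x$ the number of equations involving it.

The \emph{support} of a solution is the set of marks on its nonzero variables. The \emph{weight} of a solution is the size of its support, and the weight of a space of solutions is the size of the union of their supports. The system is:
\begin{itemize}
\item \emph{$k$-spread} if every solution subspace of dimension $\delta\in\{1,2\}$ has weight at least $k\delta$;
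\item \emph{rigid} if, for any solutions $\xi_1,\dots,\xi_h$ of weight exactly two, every solution supported within the union of their supports lies in their span.
\end{itemize}

To \emph{delete} a variable means to set it to zero everywhere and discard its marks. To \emph{simplify} a system means to repeat the following steps as long as possible: drop a trivial equation; delete the variable of a one-variable equation; or use a two-variable equation $y=\gamma x$ to substitute for $y$, moving its marks to $x$. Simplification preserves the solution space and increases neither $L$ nor $\mu$.

In a simplified system every equation has three variables. Deleting $x$ then lowers $L$ by $\deg x$, lowers $\mu$ by $\mu(x)$, and restricts the solution space to $x=0$. None of these operations changes the support of a surviving solution, so they preserve both properties above.

\begin{lemma}
\label{lem:elim}
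Let a marked system be $k$-spread, where $k\ge2$. If $k=2$, assume also that it is rigid. Then $L\ge\lambda_k(kd-\mu)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$. We prove the equivalent inequality
\[
 L+\lambda\mu\ge(2+\lambda)d
\]
by induction on the number of variables plus equations. We may assume that the system is simplified and that its equations are independent. An unmarked variable of degree one can be removed together with its equation, without changing $d$ or any support. So we may assume there is none.

If some $x$ satisfies $\deg x+\lambda\mu(x)\ge2+\lambda$, delete it. The left side falls by at least $2+\lambda$ and $d$ falls by at most one, so induction applies. We may therefore assume
\[
 \deg x+\lambda\mu(x)<2+\lambda\qquad\text{for every }x .
\]
A variable of degree zero would now give a nonzero solution of weight below $k$, so there is none. A variable of degree one, called a \emph{leaf}, has $\mu(x)<(k+1)/2$, and hence $1\le\mu(x)\le k/2$. All other variables are unmarked. Degrees are at most two if $k\ge3$, and at most three if $k=2$.

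Form a multigraph whose vertices are the equations and whose edges are the variables of degree two. Attach each leaf to its equation. \emph{Each component has at most two leaves.} Otherwise take three leaves and a spanning tree of a component with $t$ equations, and set all other variables to zero. The chosen $t+2$ variables occur only in these $t$ equations. They give a plane of solutions of weight at most $3k/2<2k$, a contradiction.

\emph{Case $k\ge3$.} A component with $t$ equations, $e$ edges and $j\le2$ leaves satisfies $3t=2e+j$. Choose all its edges and $\min(j,1)$ of its leaves. These are at least $e+j/2=3t/2>t$ variables, so they give a nonzero solution of weight at most $k/2$. This is impossible. Hence there are no equations and no variables, and $d=0$.

\emph{Case $k=2$.} Let $n_i$ count the variables of degree $i$. Then $\mu=n_1$, $3L=n_1+2n_2+3n_3$ and $d=n_1+n_2+n_3-L$. It follows that
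\[
 L+2\mu=2d+n_1+n_3 .
\]
Let $H$ be the space of solutions in which all variables of degree three vanish, and put $h=\dim H$. Then $n_3\ge d-h$.

The space $H$ is a direct sum over the components. Each summand has weight at most two, so it is either zero or a line of weight exactly two. Thus $H$ has a basis of $h$ solutions of weight two with disjoint supports. By rigidity, a solution vanishing at the other $n_1-2h$ marks lies in $H$. Hence $d-(n_1-2h)\le h$, that is, $n_1\ge d+h$. Therefore $L+2\mu\ge4d$.
\end{proof}

\section{The 45- and 112-operation bounds}
\label{sec:bounds}

\begin{theorem}
\label{thm:main}
Let $n\ge2$. Consider a ring program for $\langle m,n,p\rangle$ over any field, with $a$ additions and $r$ active multiplications, and put $s=\max\{0,mnp-r\}$. Then
\begin{equation}
\label{eq:one}
 a\ge r-mp+\lambda_n s .
\end{equation}
If moreover $p=m\ge3$, then
\begin{equation}
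\label{eq:three}
 a\ge r-mp+(\lambda_n+2\lambda_m)s .
\end{equation}
\end{theorem}

The proof has three steps: a count of the active additions, a bound for the output side, and a bound for the input side. In a general program one gate can carry both a useful linear part and a useful quadratic part. The first and third steps ensure that no gate is charged twice.

\paragraph{Active additions.}
Call a term on the right of \eqref{eq:adjoint} \emph{effective} if it is an output term or comes from an active addition. Each effective term is a nonzero form, and all other terms vanish. Let $t_x$ be the number of effective terms at $x$. An active node has $t_x\ge1$. An idle node cannot have $t_x=1$. Call an idle node with $t_x\ge2$ a \emph{port}. Every operand of an active addition is thus active or a port.

Let $a_1$ and $a_0$ count the active and idle additions, and let $P$ count the ports. Formula \eqref{eq:adjoint} computes all the nonzero forms $W_x$ from $Z$ using
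\[
 L_{\rm out}=\sum_{x\text{ active}}(t_x-1)
\]
additions and free scalings. There are $mp+2a_1$ effective terms and $a_1+r$ active nodes. Hence $mp+2a_1\ge L_{\rm out}+a_1+r+2P$, and so
\begin{equation}
\label{eq:count}
 a\ge r-mp+L_{\rm out}+(a_0+2P).
\end{equation}
This is the count behind the transposition principle \cite{KKB1988}, with an extra term for ports.

\paragraph{The output side.}
The next lemma uses only the identity \eqref{eq:quad}.

\begin{lemma}
\label{lem:out}
Let $n\ge2$, and suppose that $\langle Z,AB\rangle=\sum_{z=1}^r W_z(Z)f_z(A,B)g_z(A,B)$ in format $\langle m,n,p\rangle$, where all factors are linear forms and $W_z\ne0$. Computing the forms $W_z$ from $Z$ by additions and free scalings takes at least $\lambda_n(mnp-r)$ additions.
\end{lemma}

\begin{proof}
Take one variable per node of such a computation and one equation per addition. For each $z$, place a mark on a node computing $W_z$ up to a nonzero scalar. Solutions correspond to matrices $Z$, so $d=mp$ and $\mu=r$. We check the hypotheses of Lemma~\ref{lem:elim} with $k=n$.

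Let $Y\subseteq\F^{m\times p}$ be a subspace, and let $I$ be the set of $z$ for which $W_z$ does not vanish on $Y$. We claim that
\begin{equation}
\label{eq:outweight}
 |I|\ge n\max\{\rho(Y),\kappa(Y)\}.
\end{equation}
This is the substitution argument of Pan and Winograd \cite{Pan1966,Winograd1970}. Start with the space $E$ of all pairs $(A,B)$, and always write $E_0=\{B:(0,B)\in E\}$. As long as some unused $z\in I$ has a factor $f_z$ or $g_z$ that is nonzero on $\{0\}\times E_0$, intersect $E$ with the kernel of that factor and declare $z$ used. Each step raises the codimension of $E_0$ by one and keeps the projection of $E$ onto the matrices $A$ surjective.

At the end, the used products vanish on $E$, and both factors of each unused product in $I$ vanish on $\{0\}\times E_0$. For $Z\in Y$, $(A,B)\in E$ and $B'\in E_0$, we obtain $\langle Z,A(B+B')\rangle=\langle Z,AB\rangle$. Since $A$ is arbitrary, $B'Z^T=0$. Thus $E_0$ has codimension at least $n\rho(Y)$, and at most $|I|$. Exchanging the roles of $A$ and $B$ completes the proof of \eqref{eq:outweight}. By \eqref{eq:span}, the system is $n$-spread.

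It remains to prove rigidity when $n=2$. Let $Z_0$ have weight two. By \eqref{eq:outweight} it has rank one, say $Z_0=uv^T$, so
\[
 \langle Z_0,AB\rangle=(u^TA)_1(Bv)_1+(u^TA)_2(Bv)_2 .
\]
The partial derivatives of this form span the same space as the four independent forms displayed. They also lie in the span of the four factors of the two products in the support of $Z_0$. Consequently each of those factors is a combination of the displayed forms.

For a quadratic form $Q$, let $\tau(Q)$ be the matrix whose $(i,j)$ entry is the coefficient of $A_{i1}B_{1j}$ in $Q$. The preceding paragraph shows that $\tau(f_zg_z)\in\F Z_0$ whenever $z$ is in the support of $Z_0$. Applying $\tau$ to the given identity yields $Z=\sum_zW_z(Z)\tau(f_zg_z)$ for every $Z$. Rigidity follows.
\end{proof}

Lemma~\ref{lem:out} gives $L_{\rm out}\ge\lambda_ns$. With \eqref{eq:count}, this proves \eqref{eq:one}.

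\paragraph{The input side.}
Assume now that $p=m\ge3$. Let $X$ be the space of pairs $(A,B)$, of dimension $2mn$. The active multiplications have $2r$ operand positions, which we call \emph{slots}. A slot occupied by the node $x$ has the form $\ell_x$.

\begin{lemma}
\label{lem:slots}
If $Y\subseteq X$ has dimension $\delta\in\{1,2\}$, then at least $m\delta$ slots have forms that do not vanish on $Y$.
\end{lemma}

\begin{proof}
Let $t$ be the number of such slots. For $\xi=(A,B)\in Y$ and $\xi'=(A',B')\in X$, polarizing \eqref{eq:quad} gives
\[
 \langle Z,AB'+A'B\rangle
 =\sum_{z=xy}W_z(Z)\bigl(\ell_x(\xi)\ell_y(\xi')+\ell_y(\xi)\ell_x(\xi')\bigr).
\]
This trilinear form in $\xi,\xi',Z$ is therefore a sum of $t$ products of three linear forms. So the forms in $\xi'$ obtained by fixing $\xi$ and $Z$ span at most $t$ dimensions. The same holds for the forms in $Z$ obtained by fixing $\xi$ and $\xi'$.

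Let $Y_A$ and $Y_B$ be the two projections of $Y$, and set $A'=0$. As $A$ ranges over $Y_A$, the entries of $AB'$ span $m\rho(Y_A)$ dimensions of forms in $B'$. The entries of $Z^TA$ span $m\kappa(Y_A)$ dimensions of forms in $Z$. By \eqref{eq:span}, $t\ge m\dim Y_A$. In the same way $t\ge m\dim Y_B$.

The only remaining case has $\delta=2$ and $\dim Y_A=\dim Y_B=1$. Then $Y$ is spanned by pairs $(A,0)$ and $(0,B)$. The entries of $AB'$ and of $A'B$ together contain $2m$ independent forms in $\xi'$, so $t\ge2m$.
\end{proof}

\begin{lemma}
\label{lem:in}
We have $a_0+2P\ge2\lambda_m(m^2n-r)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_m\le1$. Build a marked system whose variables are the idle nodes. An idle multiplication $z$ contributes the equation $z=0$. An idle addition contributes its gate equation, with active operands replaced by zero. Each slot occupied by an idle node places a mark on that node.

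Solutions are determined by their input values, so we identify them with $X$. Write $\tilde\ell_x(\xi)$ for the value of an idle node $x$ in the solution $\xi$, and put $\tilde\ell_x=0$ for active $x$. Let $g$ count the idle additions with an active operand, and let $h$ count the slots occupied by active nodes. The system satisfies
\begin{equation}
\label{eq:cut}
 L+\lambda\mu\le(a_0-g)+\lambda(2r-h)\le a_0+2\lambda r-\lambda(g+h).
\end{equation}
We need two facts about it.

\emph{(i) If $\tilde\ell_y(\xi)=0$ for every port $y$, then $\tilde\ell_x(\xi)=\ell_x(\xi)$ for every node $x$.} Use induction along the program. Inputs, multiplications and idle additions are immediate. The operands of an active addition are active nodes or ports, so both values of that addition are zero.

\emph{(ii) The space $N$ of solutions with empty support has dimension at most $g+h$.} For each of the $g$ additions, take the contribution of its active operands to its true linear part. For each of the $h$ slots, take its form. Suppose that $\xi\in N$ annihilates these $g+h$ linear forms. Induction along the program gives $\ell_x(\xi)=\tilde\ell_x(\xi)$ for all idle $x$. All $2r$ slot forms then vanish at $\xi$, and Lemma~\ref{lem:slots} gives $\xi=0$.

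Now remove the ports one at a time. Simplify the current system. If some port does not vanish on its solution space, that port is a nonzero multiple of a current variable $x$. Delete $x$, which lowers the dimension by exactly one, and repeat. The process stops after $e\le P$ such steps.

If $x$ occurs in an equation or carries a mark, the step lowers $L+\lambda\mu$ by at least $\lambda$. Otherwise the unit vector at $x$ is a solution with empty support, and the step lowers the dimension of the surviving part of $N$. By (ii), at most $g+h$ steps are of this second kind. By \eqref{eq:cut}, the final system therefore has
\[
 L+\lambda\mu\le a_0+2\lambda r-\lambda e .
\]
Its solution space has dimension $2mn-e$. By (i), the support of each solution is exactly the set of slots whose forms are nonzero at it. The system is thus $m$-spread by Lemma~\ref{lem:slots}, and Lemma~\ref{lem:elim} gives
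\[
 a_0+2\lambda r-\lambda e\ge(2+\lambda)(2mn-e).
\]
Since $2+\lambda=m\lambda$, this says $a_0+2e\ge2\lambda(m^2n-r)$. Finally, $e\le P$.
\end{proof}

Lemma~\ref{lem:in} gives $a_0+2P\ge2\lambda_ms$. Substituting this and $L_{\rm out}\ge\lambda_ns$ into \eqref{eq:count} proves \eqref{eq:three}, and completes the proof of Theorem~\ref{thm:main}.

\paragraph{The exact counts.}
Since $r+s\ge mnp$, any bound $a\ge r-mp+\Lambda s$ implies
\begin{equation}
\label{eq:criterion}
 a\ge mnp-mp\quad\text{if }\Lambda\ge1,
 \qquad
 a+r\ge2mnp-mp\quad\text{if }\Lambda\ge2 .
\end{equation}
The right sides are the schoolbook counts.

\begin{corollary}
\label{cor:square}
Over any field, the minimum total cost of a ring program for $n\times n$ matrix multiplication is $2n^3-n^2$ for $n\le4$. In particular it is $45$ for $n=3$ and $112$ for $n=4$. The minimum number of additions in a ring program is $n^3-n^2$ for $n\le7$.
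\end{corollary}

\begin{proof}
The case $n=1$ is trivial. For $n=2$, inequality \eqref{eq:one} has $\Lambda=2$. For $n\ge3$, inequality \eqref{eq:three} has $\Lambda=6/(n-1)$. This is at least $2$ for $n\le4$ and at least $1$ for $n\le7$.
\end{proof}

\section{Bilinear version}
\label{sec:bilinear}

A \emph{bilinear program} computes linear forms in $A$ and linear forms in $B$ separately, multiplies forms of the first kind by forms of the second, and combines the products linearly. For these programs the restriction $m=p$ can be removed. We use the cyclic symmetry that Sun applied to Perminov's scheme \cite{Sun2026}. Probert had used this symmetry for additive lower bounds \cite{Probert1976}.

\begin{theorem}
\label{thm:bilinear}
Let $m,n,p\ge2$. With $a,r,s$ as in Theorem~\ref{thm:main}, every bilinear program for $\langle m,n,p\rangle$ over any field satisfies
\[
 a\ge r-mp+(\lambda_m+\lambda_n+\lambda_p)s .
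\]
\end{theorem}

\begin{proof}
Identity \eqref{eq:quad} now reads $\operatorname{tr}(ABZ^T)=\sum_zU_z(A)V_z(B)W_z(Z)$. Rotating the trace gives an identity for $\langle n,p,m\rangle$ with $A^T$ in the role of $Z$. After dropping any zero terms, Lemma~\ref{lem:out} shows that computing the $U_z$ takes at least $\lambda_ps$ additions. A second rotation gives $\lambda_ms$ for the $V_z$. These additions are distinct and idle, so $a_0\ge(\lambda_m+\lambda_p)s$. Now use \eqref{eq:count} and $L_{\rm out}\ge\lambda_ns$.
\end{proof}

By \eqref{eq:criterion}, the schoolbook method has minimum total cost among bilinear programs whenever
\[
 \frac1{m-1}+\frac1{n-1}+\frac1{p-1}\ge1 .
\]
It has the fewest additions among them whenever this sum is at least $1/2$.

\section{Compact list of exact formats}
\label{sec:formats}

Optimality of the schoolbook method passes to smaller formats. Indeed, a cheaper program for a smaller format, completed by schoolbook operations, would keep its saving. Theorem~\ref{thm:main} and \eqref{eq:criterion} therefore give the following exact values for ring programs over any field.

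\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Minimum for $\langle m,n,p\rangle$ & $\max(m,p)$ & $n$\\
\midrule
All operations & $2mnp-mp$ & any & $\le2$\\
 & & $\le5$ & $\le3$\\
 & & $\le4$ & $\le4$\\
 & & $\le3$ & any\\
\midrule
Additions & $mnp-mp$ & any & $\le3$\\
 & & $\le13$ & $\le4$\\
 & & $\le9$ & $\le5$\\
 & & $\le7$ & $\le7$\\
 & & $\le6$ & $\le11$\\
 & & $\le5$ & any\\
\bottomrule
\end{tabular}
\end{center}

Some restriction on the size is necessary. For even $n$, one level of the seven-product, $15$-addition scheme over schoolbook blocks uses $7n^3/4+2n^2$ operations, of which $7n^3/8+2n^2$ are additions. It beats the schoolbook total at $n=14$ and the schoolbook addition count at $n=26$. Thus the largest square size at which the schoolbook method is an optimal ring program lies between $4$ and $13$. For additions alone it lies between $7$ and $25$.

Narrowing these ranges from below needs more than the hypotheses of Lemma~\ref{lem:elim}, whose constant is best possible. Take a $D$-regular graph of girth at least $2k$ \cite{ES1963}, and orient its $d$ edges. Use one input with one mark per edge. Compute the signed sum at each vertex and give it $2k$ marks. A nonzero solution has a nonzero vertex sum or is nonzero along a cycle, so its weight is at least $2k$. The hypotheses of the lemma hold, while $L<2d$ and $\mu=d(1+4k/D)$. Letting $D$ grow shows that $\lambda_k$ cannot be increased.

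\section{Reproducibility}

Theorems~\ref{thm:main} and~\ref{thm:bilinear} and the exact counts depend only on the proofs printed above. They use no enumeration, certificate, or previously known rank bound. Each row of the table in Section~\ref{sec:formats} is checked by evaluating $\lambda_n$ or $\lambda_n+2\lambda_m$ and applying \eqref{eq:criterion}. The matching upper bound is in every case the schoolbook program.

\end{document}
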